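# Link Prediction by Damped Katz Scores Needs Degree $n^{2/7}$ in Balanced Stochastic Blockmodels

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity scores are a standard way to recommend links in large networks. Sarkar, Chakrabarti and Bickel showed that common neighbors plus a cleaning step finds a node's cluster in a well-separated stochastic blockmodel down to average degree about $n^{1/3}$. We determine how far the classical scores built from longer walks can go when only the top few predictions must be correct. Our blockmodel has a fixed number of equal clusters, a fixed ratio above one of within-cluster to across-cluster link probabilities, and average degree $d=\Theta(n^\delta)$ with $0<\delta<1/2$.

Consider the Katz score with any deterministic parameter $0<\beta\le\theta/d$, where $\theta<1$ is fixed. Its top predictions lie in the query node's cluster with probability tending to one if and only if $\delta>2/7$ and $\delta$ avoids two explicit sequences of rationals, which include $1/3$ and $3/8$. For degree-normalized personalized PageRank with a fixed restart probability, the threshold is $2/5$, with one exceptional sequence. Common neighbors, Jaccard and Adamic-Adar fail throughout the range. The non-backtracking Katz score with $\beta=\theta/d$ succeeds at every irrational $\delta$.

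## 1 Introduction

A recommender system for a network takes a query node, ranks the nodes not yet linked to it, and displays the first few. The ranking usually comes from a simple score, such as the number of common neighbors, the Katz score or personalized PageRank. In a stochastic blockmodel the best recommendations are the members of the query node's cluster, so we can ask exactly when a score puts them first.

Sarkar, Chakrabarti and Bickel [1] studied common neighbors in this model. They showed that the count recovers the cluster once the average degree grows faster than $\sqrt{n\log n}$. With well-separated clusters, a cleaning step that looks one hop further works down to degree about $n^{1/3}$. In their experiments, the Katz score beat the cleaned count on all three real networks.

Since the Katz score uses walks of every length, one might expect it to continue the sequence $n^{1/2},n^{1/3},n^{1/4},\dots$. We show that it stops at $n^{2/7}$. The reason is that the top of a ranking consists of atypical nodes close to the query. At those nodes, degree fluctuations can outweigh everything that long walks say about the clusters.

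All our results assume a fixed number of equal clusters, a fixed ratio of link probabilities, and average degree $\Theta(n^\delta)$ with $0<\delta<1/2$. We prove the following.

(a) No rule based on a two-hop view of the query (Definition 4.1) is consistent. This covers common neighbors, Jaccard and Adamic-Adar.

(b) No walk count with deterministic, geometrically damped weights (Definition 4.2) is consistent for $\delta\le 2/7$. This class includes the Katz score with its parameter bounded away from the critical value.

(c) The bound is sharp. Every score in the class is consistent for $\delta>2/7$, except at an explicit infinite set of exponents where every such score fails. Thus a denser graph can be worse: Katz is consistent at degree $n^{0.37}$ but not at $n^{0.375}$.

(d) For degree-normalized personalized PageRank with a fixed restart probability, the threshold is $2/5$, again with explicit exceptions.

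(e) With a fixed damping factor, counting only non-backtracking walks gives consistency at every irrational $\delta$.

## 2 Related Work

**Similarity-based methods:** Liben-Nowell and Kleinberg [2] compared the classical scores empirically. Zhang and Chen [3] observed that Katz and rooted PageRank are geometrically decaying sums that local subgraphs approximate well. Our classes of scores are in the same spirit. The non-backtracking version of the Katz sum is studied in [4].

**Model-based methods:** Spectral clustering recovers all clusters at every density considered here [5]. Our lower bounds therefore concern particular scores and views of the graph, and not all algorithms. The use of non-backtracking walks to suppress degree effects in clustering goes back to [6].

**Theoretical results:** The closest work is [1]. Its cleaning result assumes that the ratio of link probabilities is at least $3(K-1)$ for $K$ clusters. It also argues informally that common neighbors alone fails in sparse graphs. Link prediction scores have been analyzed in Euclidean [7] and hyperbolic [8] latent spaces as well.

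For PageRank in blockmodels, Kloumann, Ugander and Kleinberg [9] treat dense graphs. Avrachenkov, Kadavankandy and Litvak [10] prove concentration at a typical node given many seeds, and non-concentration with few seeds at subpolynomial degree. Chen, Zhang and Rohe [11] bound the entrywise error by $O(\sqrt{\log n/d})$ times the largest entry. With one seed and a fixed restart probability, that entry is of constant order while the gap between clusters is of order $1/n$. These results therefore do not determine the top of the ranking in our setting. To our knowledge, the exponents $2/7$ and $2/5$ and the exceptional sets are new.

That degrees can swamp a global similarity measure is known for hitting and commute times [12]. The contrast between rational and irrational exponents is familiar from Shelah and Spencer [13], and we use their type of subgraph argument for Theorem 4.4. We also use the Kim-Vu inequality [14] and a variant of the isolation lemma [15].

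## 3 Proposed Work

**Model.** Fix $K\ge2$. The $n$ nodes are split uniformly at random into $K$ clusters of size $n/K$, and $c_v$ denotes the cluster of $v$. Pairs are linked independently, with probability $\alpha$ within a cluster and $\gamma$ across clusters. The ratio $\alpha/\gamma>1$ is fixed. We assume
$$d\triangleq \frac nK\big(\alpha+(K-1)\gamma\big)=\Theta(n^\delta),\qquad 0<\delta<1/2\ \text{ fixed}.$$
The semi-sparse regime of [1] corresponds to $1/3<\delta<1/2$.

Let $A$ be the adjacency matrix, $d_v$ the degree of $v$, and $D$ the diagonal matrix of degrees. The query node $q$ has cluster $C_1$ and neighbor set $N$. A *candidate* is a node outside $N\cup\{q\}$. We write $CN(q,v)$ for the set of common neighbors of $q$ and $v$. "W.h.p." means with probability tending to one.

We study the first problem of [1], in the form in which a score is used.

**Problem 1** (Link Prediction). *Rank the candidates by a score, breaking ties by node index. Do the highest-ranked candidates belong to $C_1$?*

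A score is *consistent* if, for every fixed $m$, its top $m$ candidates all lie in $C_1$ w.h.p. It is *inconsistent* if its top candidate $\hat v$ satisfies $\limsup_n P(\hat v\in C_1)<1$.

### 3.1 Intuition and Result Summary

For a candidate $v$, define
$$X_v=A^2(q,v),\qquad Y_v=A^3(q,v),\qquad Z_v=\sum_{u\in CN(q,v)}(d_q+d_u+d_v-2).$$
Here $X_v$ counts common neighbors, and $Z_v$ counts the walks of length four from $q$ to $v$ that backtrack.

**Short walks come first.** Damping makes one common neighbor worth more than all longer walks together. The Katz score therefore sorts by $X_v$ and uses longer walks only to break ties. The largest value of $X_v$ is bounded, so it cannot identify the cluster by itself.

**Signal versus degree noise.** Let $1/4<\delta<1/3$. Then $Y_v$ is also small, and the first count that concentrates is the number of paths of length four. It favors $C_1$ by an amount of order $d^4/n$. But $Z_v$ has the same weight and fluctuates by order $\sqrt d$. The two are equal at $d=n^{2/7}$, whatever the Katz parameter.

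**Random walks.** PageRank divides by degrees at each step. Its two-step term therefore already fluctuates by order $d^{-5/2}$, against a signal of order $1/n$. These are equal at $d=n^{2/5}$.

**Resonance.** Tie-breaking helps only if a member of $C_1$ is among the tied leaders. Usually the leaders are polynomially many. At special exponents their expected number is bounded, and all of them may lie outside $C_1$.

## 4 Main Results

We first describe the information used by two-hop scores. Let $h$ be the least positive integer with $h(1-2\delta)>\delta$, and let $U$ be the set of candidates with $X_v\ge h$. For $\delta<1/3$, this is the set of all nodes at distance two from $q$.

**Definition 4.1** (Two-hop view). *A pair of nodes is visible if it has an endpoint in $N\cup\{q\}$ or lies inside $U$. The view records which visible pairs are edges, together with the degree of every node of $U$.*

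**Definition 4.2** (Damped scores). *Deterministic weights $a_2,a_3,\ldots\ge0$, which may depend on $n$, are damped if $a_2,a_3,a_4>0$ and there are constants $\Gamma$ and $\theta<1$ such that $a_\ell\le\Gamma\theta^{\ell-j}a_j$ for all $\ell\ge j\ge2$. With $W=D^{-1}A$, the corresponding walk score and random-walk score are*
$$S_A(v)=\sum_{\ell\ge2}a_\ell d^{-\ell}A^\ell(q,v),\qquad S_W(v)=\frac d{d_v}\sum_{\ell\ge2}a_\ell W^\ell(q,v).$$

Both series converge w.h.p. The Katz score with $0<\beta\le\theta/d$ is $S_A$ with $a_\ell=(\beta d)^\ell$. Degree-normalized personalized PageRank with restart probability $1-\theta$ is proportional to $S_W$ with $a_\ell=\theta^\ell$. The heat-kernel weights $t^\ell/\ell!$, for fixed $t>0$, are also damped.

The resonant exponents are
$$\mathcal R_1=\Big\{\tfrac{k-1}{2k}:k\ge2\Big\}=\Big\{\tfrac14,\tfrac13,\tfrac38,\tfrac25,\dots\Big\},\qquad \mathcal R_2=\Big\{\tfrac{k+1}{3k+4}:k\ge1\Big\}=\Big\{\tfrac27,\tfrac3{10},\tfrac4{13},\dots\Big\}.$$

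Our first theorem is the basis of both threshold lower bounds. Complete proofs of all four theorems are in the supplementary material.

**Theorem 4.1** (The two-hop view does not solve Problem 1). *There is a constant $J=J(\delta)$ such that every candidate $\hat v$ chosen as a function of the view satisfies*
$$\limsup_n P(\hat v\in C_1)\le\frac{1}{1+(K-1)(\gamma/\alpha)^J}.$$
*One may take any constant $J$ such that $\hat v$ lies on at most $J$ visible edges w.h.p. In particular, common neighbors, Jaccard and Adamic-Adar are inconsistent for all $0<\delta<1/2$.*

*Proof Sketch.* Exchange the label of $\hat v$ with that of a distant node in another cluster. The likelihood of the view changes by a bounded factor, because $\hat v$ lies on few visible edges and its degree is almost uninformative. $\square$

Next we settle the whole class of damped walk scores. The answer does not depend on the weights.

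**Theorem 4.2** (Walk scores have threshold $2/7$). *Let $0<\delta<1/2$ and let the weights be damped. Then $S_A$ is consistent if $\delta>2/7$ and $\delta\notin\mathcal R_1\cup\mathcal R_2$. Otherwise it is inconsistent. If $\delta<2/7$ and $\delta\ne1/4$, its top candidate obeys the bound of Theorem 4.1 with $J=2$.*

*Proof Sketch.* We expand $S_A(v)$, uniformly over candidates, into terms in $X_v$, $Y_v$ and $Z_v$ and a cluster term. Above $2/7$, the cluster term decides among the leaders, and counting the leaders gives the resonances. Below $2/7$, an isolation argument shows that the first three terms select a winner by a margin that the rest of the series cannot overturn. That winner is a function of the view. $\square$

**Theorem 4.3** (Random-walk scores have threshold $2/5$). *Let $0<\delta<1/2$ and let the weights be damped. Then $S_W$ is inconsistent if $\delta\le2/5$ or $\delta\in\mathcal R_1$. Otherwise it is consistent, provided that $a_3/a_2$ is bounded away from zero.*

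*Proof Sketch.* The argument is the same, with the degree noise now in the two-step term. $\square$

The proofs also show that w.h.p. no threshold on $S_A$ or $S_W$ separates all candidates in $C_1$ from the others, for any $0<\delta<1/2$. So the cleaning step of [1] beats these scores at recovering the whole cluster, although Katz predicts links below the range covered in [1].

Finally, we show that the barrier at $2/7$ comes from backtracking. Let $b_\ell(v)$ be the number of walks of length $\ell$ from $q$ to $v$ that never immediately reverse a step.

**Theorem 4.4** (Non-backtracking walks solve Problem 1 at irrational exponents). *Fix $\theta\in(0,1)$ and an irrational $\delta\in(0,1/2)$. Then $S_{\rm nb}(v)=\sum_{\ell\ge2}(\theta/d)^\ell b_\ell(v)$ is consistent.*

*Proof Sketch.* The score first sorts candidates by a bounded pattern of short walks. At an irrational exponent, the best pattern that occurs at all occurs many times inside $C_1$. Longer walks then break the tie in favor of $C_1$. $\square$

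## 5 Conclusions

In balanced blockmodels with a fixed ratio of link probabilities, damped walk counts extend consistent link prediction from degree $n^{1/3}$ to $n^{2/7}$, apart from resonances, and no further. Degree-normalized PageRank stops at $n^{2/5}$. Removing backtracking gives consistency at arbitrarily small irrational exponents. These results are asymptotic. They do not cover a Katz parameter that is tuned on the graph or approaches its critical value, PageRank without degree normalization, or unequal clusters.

## References

[1] P. Sarkar, D. Chakrabarti and P. Bickel. The consistency of common neighbors for link prediction in stochastic blockmodels. NIPS, 2015.

[2] D. Liben-Nowell and J. Kleinberg. The link prediction problem for social networks. CIKM, 2003.

[3] M. Zhang and Y. Chen. Link prediction based on graph neural networks. NeurIPS, 2018.

[4] P. Grindrod, D. Higham and V. Noferini. The deformed graph Laplacian and its applications to network centrality analysis. SIAM J. Matrix Anal. Appl., 2018.

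[5] F. McSherry. Spectral partitioning of random graphs. FOCS, 2001.

[6] F. Krzakala et al. Spectral redemption in clustering sparse networks. PNAS, 2013.

[7] P. Sarkar, D. Chakrabarti and A. Moore. Theoretical justification of popular link prediction heuristics. COLT, 2010.

[8] J. Shi and D. Meyer. Why weighting matters: a theoretical perspective on link prediction heuristics. arXiv:2610.25686, 2026.

[9] I. Kloumann, J. Ugander and J. Kleinberg. Block models and personalized PageRank. PNAS, 2017.

[10] K. Avrachenkov, A. Kadavankandy and N. Litvak. Mean field analysis of personalized PageRank with implications for local graph clustering. arXiv:1806.07640, 2018.

[11] F. Chen, Y. Zhang and K. Rohe. Targeted sampling from massive block model graphs with personalized PageRank. arXiv:1910.12937, 2019.

[12] U. von Luxburg, A. Radl and M. Hein. Hitting and commute times in large random neighborhood graphs. JMLR, 2014.

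[13] S. Shelah and J. Spencer. Zero-one laws for sparse random graphs. J. Amer. Math. Soc., 1988.

[14] J. H. Kim and V. H. Vu. Concentration of multivariate polynomials and its applications. Combinatorica, 2000.

[15] K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. Combinatorica, 1987.

# Supplementary Material

Write $p=d/n$, so that $\alpha,\gamma=\Theta(p)$ and $dp\to0$. The notation $\tilde O$ hides powers of $\log n$. Estimates of random quantities hold w.h.p., uniformly over the nodes involved. We condition on the partition throughout, except in the label exchange for Theorem 4.1.

By a Chernoff bound,
$$|d_v-d|\le\tfrac12\sqrt d\log n\quad\text{for all }v.\tag{1}$$
Put $\Delta=d+\sqrt d\log n$ and $\lambda=(\alpha-\gamma)/(\alpha+(K-1)\gamma)\in(0,1)$. Define
$$w_\ell(v)=1+\lambda^\ell\big(K\mathbf 1\{v\in C_1\}-1\big),\qquad \phi_j(v)=\frac1n\sum_{\ell\ge j}a_\ell w_\ell(v).$$
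Since $0\le w_\ell\le K$, damped weights give
$$\phi_j=O(a_j/n),\qquad \phi_j(v)-\phi_j(v')\ge K\lambda^ja_j/n\quad\text{for }v\in C_1,\ v'\notin C_1.\tag{2}$$

## A Expanding the scores

We use the following theorem of Kim and Vu [14]. Let $f$ be a multilinear polynomial of degree at most $\ell$, with nonnegative coefficients, in at most $n^2$ independent indicators. For a set $F$ of variables, let $E_F$ be the expectation of the partial derivative of $f$ with respect to $F$. Put $E_*=\max_FE_F$ and $E'=\max_{F\neq\emptyset}E_F$. Then for $z>1$,
$$P\Big(|f-E[f]|>8^\ell\sqrt{\ell!}\,\sqrt{E_*E'}\,z^\ell\Big)=O\big(e^{-z}n^{2(\ell-1)}\big).$$

**Lemma A.1.** *For each fixed $\ell\ge2$ and all nodes $v$,*
$$b_\ell(v)=\frac{d^\ell}n\big(w_\ell(v)+o(1)\big)+\tilde O(1).$$

*Proof.* We start with a counting fact. Fix a bounded set of *old* nodes containing $q$ and $v$, and a set $F$ of pairs of old nodes. Consider a non-backtracking walk of bounded length from $q$ to $v$ in the complete graph. Suppose that it has $s$ new nodes and $t$ distinct edges outside $F$.

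If $t\ge1$, then $t\ge s+1$. This is clear for $s=0$. Otherwise, every new node meets at least two of the $t$ edges, and at least one of these edges has an old endpoint. Hence $2t\ge2s+1$.

Give each walk a weight equal to the probability that its edges outside $F$ are present. The walks with given $s$ and $t\ge1$ have total weight
$$O(n^sp^t)=O(d^{s+1}/n),\qquad\text{where } s+1\le t.\tag{3}$$
Walks with $t=0$ have no new nodes, so there are $O(1)$ of them.

Now write $b_\ell(v)$ as the sum, over walks, of the product of the indicators of their distinct edges. For nonempty $F$, take the old nodes to be $q$, $v$ and the endpoints of $F$. A walk containing $F$ has $t\le\ell-1$. With $\mu=d^\ell/n$, (3) gives $E'=O(1+\mu/d)$.

For $F=\emptyset$, the walks with $s\le\ell-2$ contribute $O(\mu/d)$. Those with $s=\ell-1$ contribute $(1+O(1/n))\mu w_\ell(v)$. This is because the $K\times K$ matrix of link probabilities, multiplied by $n/(Kd)$, equals $\lambda I+(1-\lambda)\mathbf 1\mathbf 1^\top/K$. The one exception is $\ell=2$, $v=q$, where the lemma is trivial.

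Thus $E_*=O(1+\mu)$. Apply the Kim-Vu inequality with $z=\log^2n$ and take a union bound over $v$. The deviation is $\tilde O(1+\sqrt\mu+\mu/\sqrt d)=o(\mu)+\tilde O(1)$. $\square$

**Lemma A.2.** *Let $\eta_j$ stand for a term of size $o(1/n)+\tilde O(d^{-j})$. For damped weights and all candidates $v$,*
$$S_A(v)=a_2d^{-2}X_v+\phi_3(v)+a_3\eta_3,\tag{4}$$
$$S_A(v)=a_2d^{-2}X_v+a_3d^{-3}Y_v+a_4d^{-4}Z_v+\phi_4(v)+a_4\eta_4,\tag{5}$$
$$S_W(v)=\frac{a_2d}{d_qd_v}\sum_{u\in CN(q,v)}\frac1{d_u}+\phi_3(v)+a_3\eta_3.\tag{6}$$

*Proof.* View $b_\ell$ as a vector, with $b_0$ the indicator of $q$. Appending a step to a walk gives
$$Ab_0=b_1,\qquad Ab_1=b_2+Db_0,\qquad Ab_\ell=b_{\ell+1}+(D-I)b_{\ell-1}\quad(\ell\ge2).$$
By (1) and induction, entrywise,
$$b_\ell\le A^\ell b_0\le b_\ell+2^\ell\sum_{1\le j\le\ell/2}\Delta^jb_{\ell-2j}.$$
The vectors $b_0$ and $b_1$ vanish at candidates. For fixed $\ell\ge2$ and all candidates, Lemma A.1 therefore gives
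$$d^{-\ell}A^\ell(q,v)=\frac{w_\ell(v)+o(1)}n+\tilde O\big(d^{-\lceil\ell/2\rceil-1}\big).\tag{7}$$
At the other nodes, (7) holds with the last term multiplied by $d$, since $b_0,b_1\le1$.

Fix an integer $L>4/\delta$. For each fixed $\ell\ge L$, the last term of (7) is $o(1/n)$ at every node. In particular, $\max_vA^L(q,v)\le2Kd^L/n$. Multiplication by $A$ increases the maximum by a factor of at most $\Delta$. Hence
$$A^\ell(q,v)\le2K\Delta^\ell/n\qquad\text{for all }v\text{ and all }\ell\ge L.\tag{8}$$

We now sum over $\ell\ge j$, for $j=3$ or $4$. Fix $\theta_1\in(\theta,1)$ and $L'\ge L$. By (8), the terms with $\ell>L'$ contribute $O(a_j\theta_1^{L'}/n)$ to the score, and the same holds for $\phi_j$. The implied constant does not depend on $L'$. The terms with $L\le\ell\le L'$ differ from their counterparts in $\phi_j$ by $o(a_j/n)$. Letting $L'\to\infty$ slowly, the total error from $\ell\ge L$ is $o(a_j/n)$.

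For $3\le\ell<L$, the last term of (7) is $\tilde O(d^{-3})$. This proves (4).

For $\ell\ge5$, that term is $\tilde O(d^{-4})$. For $\ell=4$, the recurrences give
$$A^4b_0=b_4+(D-I)b_2+A(D-I)b_1+d_qb_2+d_q^2b_0.$$
At a candidate this equals $b_4(v)+Z_v$. Applying Lemma A.1 to $b_4$ proves (5).

Finally, by (1), each walk of length $\ell$ has weight $d^{-\ell}(1+o(1))^{\ell+1}$ in $(d/d_v)W^\ell(q,v)$, with a uniform $o(1)$. So the proof of (4) applies to the terms with $\ell\ge3$. Writing the term $\ell=2$ exactly gives (6). $\square$

## B Counting the leaders

Let $k=\lfloor1/(1-2\delta)\rfloor$, and let $T$ be the set of candidates with $X_v=k$. When $1/4<\delta<1/3$ we have $k=2$, and we also define
$$k'=\Big\lfloor\frac{4\delta-1}{1-3\delta}\Big\rfloor,\qquad T'=\{v\in T:Y_v=k'\}.$$

**Lemma B.1.** *(a) W.h.p. all candidates have $X_v\le k$. For each integer $i\ge0$ with $i(1-2\delta)<1$, w.h.p. every cluster has $\Theta(n^{1-i(1-2\delta)})$ candidates with $X_v=i$, and the same order with $X_v\ge i$. In particular, $|T\cap C_1|\to\infty$ in probability if $\delta\notin\mathcal R_1$. If $\delta\in\mathcal R_1$, then with probability bounded away from zero, $T$ is nonempty and disjoint from $C_1$.*

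*(b) Let $1/4<\delta<1/3$. W.h.p. $Y_v\le k'$ on $T$. If $\delta\notin\mathcal R_2$, then $|T'\cap C_1|\to\infty$ in probability. If $\delta\in\mathcal R_2$, then with probability bounded away from zero, $T'$ is nonempty and disjoint from $C_1$.*

*Proof.* (a) Condition on $N$, with $|N|=\Theta(d)$. The $X_v$ are independent across candidates. Each is a sum of $|N|$ independent indicators of mean $\Theta(p)$. Since $dp\to0$, both $P(X_v=i)$ and $P(X_v\ge i)$ are $\Theta((d^2/n)^i)$ for fixed $i$.

For each $i$, the counts in the $K$ clusters are thus independent binomials with means $\Theta(n^{1-i(1-2\delta)})$. The exponent is negative at $i=k+1$, so Markov's inequality applies. When it is positive, the counts concentrate. It is zero at $i=k$ exactly when $\delta\in\mathcal R_1$. In that case each count is zero with probability bounded away from both zero and one, and independence gives the last claim.

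(b) Expose all pairs with an endpoint in $N\cup\{q\}$. The expected number of edges inside $N$ is $O(d^3/n)$, so w.h.p. there are none. By (a), $T$ has $\Theta(d^4/n)$ nodes in each cluster, and $\Theta(d^2)$ candidates have $X_u=1$.

The pairs between candidates are still unexposed. The expected number of edges inside $T$ is $O(d^9/n^3)=o(1)$. We have $Y_v=\sum_{u\sim v}A^2(q,u)$. So w.h.p., for every $v\in T$, the count $Y_v$ equals the number $Y'_v$ of candidate neighbors $u$ of $v$ with $X_u=1$.

The $Y'_v$ are independent over $v\in T$. Both $P(Y'_v=i)$ and $P(Y'_v\ge i)$ are $\Theta((d^3/n)^i)$. We conclude as in (a), now with the exponent $4\delta-1-i(1-3\delta)$. It is zero at $i=k'$ exactly when $\delta\in\mathcal R_2$. $\square$

Since $X_v\le k$, $a_3=O(a_2)$ and $d^2/n\to0$, equations (1), (2), (4) and (6) give
$$S_A(v)=a_2d^{-2}\big(X_v+o(1)\big),\qquad S_W(v)=a_2d^{-2}\big(X_v+o(1)\big).\tag{9}$$
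So both scores sort first by $X_v$. By Lemma B.1, some candidate outside $C_1$ has $X_v=1$ and some candidate in $C_1$ has $X_v=0$. This proves the remark after Theorem 4.3.

## C The two-hop view

Minimality of $h$ gives $\delta<h(1-2\delta)\le1-\delta$. By Lemma B.1, w.h.p. $U$ is nonempty, and so it contains every candidate that maximizes $X_v$.

Put $B=\{q\}\cup N\cup U$. For $v\in U$, write $d_v=g_v+\xi_v$, where $g_v$ counts neighbors in $B$ and $\xi_v$ counts neighbors outside $B$. The view is equivalent to the states of the visible pairs together with $(\xi_v)_{v\in U}$.

For constants $\epsilon>0$ and $J_0$, call a view *good* if:

1. $|B|p\le n^{-\epsilon}$;
2. all nodes of $N\cup\{q\}$ have degree at most $2d$;
3. every candidate lies on at most $J_0$ visible edges;
4. $|\xi_v-d|\le\sqrt d\log n$ for every $v\in U$.

For suitable $\epsilon$ and $J_0$, depending only on $\delta$, the view is good w.h.p. Condition 1 holds because $|U|p=O(n^{\delta-h(1-2\delta)})$ and $|N|p=O(n^{2\delta-1})$. Given condition 1, a node of $U$ has $i$ or more neighbors in $U$ with probability $O(n^{-\epsilon i})$. A union bound with $i>1/\epsilon$, together with $X_v\le k$, gives condition 3. Conditions 2 and 4 then follow from (1).

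Condition on the partition and on visible pairs satisfying condition 1. The $\xi_v$ are then independent. We claim that, whatever the partition,
$$P(\xi_v=i)=(1+o(1))\,e^{-d}d^i/i!\qquad\text{uniformly for }|i-d|\le3\sqrt d\log n.\tag{10}$$

To see this, note that $\xi_v$ is a sum of $\Theta(n)$ indicators with means $p_u=\Theta(p)$ and total mean $\nu=d+O(|B|p)=d+o(1)$. Put $r_u=p_u/(1-p_u)$. Then
$$P(\xi_v=i)=\prod_u(1-p_u)\sum_{|I|=i}\ \prod_{u\in I}r_u.$$
The first product is $e^{-\nu+O(d^2/n)}$. The sum is $(1-O(i^2/n))(\sum_ur_u)^i/i!$, since tuples with a repeated index carry an $O(i^2/n)$ fraction of the $i$th power. Also $\sum_ur_u=d+o(1)$. As $i\le2d$ and $d^2/n\to0$, this gives (10). The same estimate holds if one or two of the indicators are omitted.

**Proof of Theorem 4.1.** Fix a good view $V$ in which the chosen candidate $v$ lies on at most $J$ visible edges. Let $c$ be a balanced labeling with $c_v=c_q$. Choose a candidate $v'$ with $X_{v'}=0$ and $c_{v'}\ne c_q$. By condition 2, there are $(1-o(1))(K-1)n/K$ choices. Let $c'$ be $c$ with the labels of $v$ and $v'$ exchanged.

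The likelihood $P(V\mid c)$ is a product with one factor for each visible pair and one for each $\xi_u$, $u\in U$. We compare the factors under $c$ and $c'$.

- At most $J$ visible edges meet $v$, and none meets $v'$. Each of these factors is multiplied by at least $\gamma/\alpha$.
- At most $2|B|$ visible non-edges meet $v$ or $v'$. Their product changes by a factor $1+O(|B|p)$.
- If $v\in U$, the factor for $\xi_v$ changes by $1+o(1)$, by (10).
- For $u\in U\setminus\{v\}$, only the indicators in $\xi_u$ involving $v$ or $v'$ can change their means. Let $Q$ be the law of the sum of the other indicators, and let $i$ be the value of $\xi_u$ in $V$. By (10), $Q(i-1)$ and $Q(i-2)$ are $O(Q(i))$. So $P(\xi_u=i)=Q(i)(1+O(p))$ under both labelings. The product over $u$ changes by $1+O(|U|p)$.

Therefore $P(V\mid c')\ge(1-o(1))(\gamma/\alpha)^JP(V\mid c)$.

Each $c'$ arises from at most $n/K$ pairs $(c,v')$, because $v'$ shares the label of $q$ under $c'$. All balanced labelings are equally likely. Summing over the pairs gives
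$$P(V,\ c_v\ne c_q)\ge(1-o(1))(K-1)(\gamma/\alpha)^J\,P(V,\ c_v=c_q).$$
The views considered have total probability $1-o(1)$, so summing over them proves the bound. The choice $J=J_0$ is always allowed.

Common neighbors and the Adamic-Adar score $\sum_{u\in CN(q,v)}1/\log d_u$ are functions of the view. The Jaccard score is $X_v/(d_q+d_v-X_v)=(X_v+o(1))/(2d)$. Its maximizer therefore lies in $U$ w.h.p., and on $U$ it is a function of the view. $\square$

The next lemma shows that a contest decided by degrees is rarely close.

**Lemma C.1.** *Suppose that the states of the visible pairs determine a monotone function $f_v:\mathbb Z\to\mathbb R$ for each $v\in U$. Let $v^*$ maximize $f_v(\xi_v)$, with ties broken by index. Put $\sigma=\lceil\sqrt d/\log^2n\rceil$. Then w.h.p.*
$$\min\big\{f_{v^*}(\xi_{v^*}-\sigma),\,f_{v^*}(\xi_{v^*}+\sigma)\big\}\ge f_v(\xi_v)\qquad\text{for all }v\in U\setminus\{v^*\}.$$

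*Proof.* Condition on the partition and on visible pairs satisfying condition 1. Say that $v$ wins narrowly if $v=v^*$, $|\xi_v-d|\le\sqrt d\log n$, and the displayed conclusion fails.

Fix $v$ and condition also on all $\xi_u$ with $u\ne v$. Suppose that $f_v$ is nondecreasing; the other case is symmetric. The values of $\xi_v$ for which $v$ wins form a set $\{i\ge\tau\}$, where $\tau$ may be $\pm\infty$. A narrow win requires $\tau\le\xi_v<\tau+\sigma$, which allows at most $\sigma$ values.

Let $i$ be one of these values with $|i-d|\le\sqrt d\log n$, and put $M=\lfloor\sqrt d/\log n\rfloor$. On $[i,i+M]$, consecutive Poisson probabilities have ratio $1+O(\log n/\sqrt d)$. By (10), each value in this interval has probability at least a constant times $P(\xi_v=i)$. All these values win, so $P(\xi_v=i)=O(1/M)\,P(v=v^*)$.

Summing over $i$ and averaging over the other $\xi_u$ gives
$$P(v\text{ wins narrowly})=O(\sigma/M)\,P(v=v^*).$$
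The sum over $v$ is $O(\sigma/M)=O(1/\log n)$. Condition 4 holds w.h.p., which completes the proof. $\square$

## D The thresholds

**Proof of Theorem 4.2.** We consider four cases, which together cover $0<\delta<1/2$.

*Case $\delta\in\mathcal R_1$.* By Lemma B.1(a), with probability bounded away from zero all maximizers of $X_v$ lie outside $C_1$. By (9), the score is inconsistent. This case includes $\delta=1/3$.

*Case $1/3<\delta<1/2$, $\delta\notin\mathcal R_1$.* By (9), the nodes of $T$ outrank all other candidates. Here $\eta_3=o(1/n)$. So by (2) and (4), every node of $T\cap C_1$ outranks every node of $T\setminus C_1$. Since $|T\cap C_1|\to\infty$, the score is consistent.

*Case $2/7\le\delta<1/3$.* Again $T$ comes first. On $T$ we have $Z_v=6d+\tilde O(\sqrt d)$, so (5) becomes
$$S_A(v)=s_0+a_3d^{-3}Y_v+\phi_4(v)+a_4\big(o(1/n)+\tilde O(d^{-7/2})\big),$$
where $s_0$ does not depend on $v$. The last two terms are $o(a_3d^{-3})$, because $a_4=O(a_3)$ and $d^3/n\to0$. Thus the score sorts $T$ first by $Y_v$.

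If $\delta\in\mathcal R_2$, which includes $\delta=2/7$, Lemma B.1(b) gives inconsistency. Otherwise $T'$ comes first. In that case $\delta>2/7$, so $\tilde O(d^{-7/2})=o(1/n)$. By (2), $T'\cap C_1$ outranks $T'\setminus C_1$. Since $|T'\cap C_1|\to\infty$, the score is consistent.

*Case $\delta<2/7$.* Here $h=1$. For $v\in U$, only nodes of $N\cup U$ contribute to $Y_v=\sum_{u\sim v}A^2(q,u)$. So the visible pairs determine $Y_v$, and hence the function
$$f_v(i)=a_2d^{-2}X_v+a_3d^{-3}Y_v+a_4d^{-4}\sum_{u\in CN(q,v)}(d_q+d_u+g_v+i-2).$$
This function is increasing, with slope at least $a_4d^{-4}$. By Lemma C.1, w.h.p. $f_{v^*}(\xi_{v^*})$ exceeds every other $f_v(\xi_v)$ by at least $a_4d^{-4}\sigma$.

On the other hand, (2) and (5) give
$$|S_A(v)-f_v(\xi_v)|=a_4d^{-4}\,\tilde O(1+d^4/n)=o(a_4d^{-4}\sigma).$$
The last step uses $d^4/n=\sqrt d\cdot\Theta(n^{7\delta/2-1})$.

By (9), the top candidate lies in $U$. It therefore equals $v^*$ w.h.p. Since $v^*$ is a function of the view, Theorem 4.1 gives inconsistency.

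It remains to justify $J=2$. If $1/4<\delta<2/7$, then $k=2$ and $k'=0$. The top candidate has two neighbors in $N$ and, since $Y_v=0$, none in $U$. If $\delta<1/4$, it has one neighbor in $N$. The expected number of nodes of $U$ with two or more neighbors in $U$ is $O(d^2(d^3/n)^2)=o(1)$. In both cases, w.h.p. the top candidate lies on at most two visible edges. $\square$

**Proof of Theorem 4.3.** For $\delta\in\mathcal R_1$, which includes $2/5$, inconsistency follows from (9) and Lemma B.1(a).

Let $\delta>2/5$ with $\delta\notin\mathcal R_1$. The set $T$ comes first. On $T$, equations (1) and (6) give
$$S_W(v)=ka_2d^{-2}+\tilde O(a_2d^{-5/2})+\phi_3(v)+o(a_3/n).$$
When $a_2=O(a_3)$, the second term is $o(a_3/n)$. Consistency follows from (2) and Lemma B.1(a).

Now let $\delta<2/5$. For $v\in U$, define
$$f_v(i)=\frac{a_2d}{d_q\max(1,g_v+i)}\sum_{u\in CN(q,v)}\frac1{d_u}.$$
This function is nonincreasing and is determined by the visible pairs. By (1), increasing $i$ from $\xi_v$ to $\xi_v+\sigma$ lowers it by $\Omega(a_2d^{-3}\sigma)$. So by Lemma C.1, w.h.p. $v^*$ wins by a margin of this order.

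By (2) and (6),
$$|S_W(v)-f_v(\xi_v)|=a_2d^{-3}\,\tilde O(1+d^3/n)=o(a_2d^{-3}\sigma),$$
since $d^3/n=\sqrt d\cdot\Theta(n^{5\delta/2-1})$. By (9), the top candidate lies in $U$, so it equals $v^*$ w.h.p. Theorem 4.1 gives inconsistency. $\square$

**Proof of Theorem 4.4.** Let $r=\lceil1/\delta\rceil$, so that $(r-1)\delta<1<r\delta$. Call $(b_2(v),\dots,b_{r-1}(v))$ the *profile* of a candidate $v$. Let $H_v$ be the graph formed by $q$, $v$ and all the walks counted in the profile.

*The graphs $H_v$ have bounded size.* Put $\epsilon=1-(r-1)\delta$ and fix an integer $M>1/\epsilon$. If $H_v$ has more than $Mr$ edges, we can list $M$ of its walks so that each uses an edge absent from the earlier ones. Apply (3) to each walk in turn, taking the earlier nodes as old and the earlier edges as $F$. The expected number of such lists is $O((d^{r-1}/n)^M)=o(1/n)$. So w.h.p. every $H_v$ has at most $Mr$ edges, and all profiles are bounded.

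*The best profile occurs often in $C_1$.* A *pattern* is a graph with at most $Mr$ edges, two marked non-adjacent nodes $q$ and $v$, and no unmarked isolated nodes. There are finitely many patterns, and each has its own profile. For a subgraph $H'$ that contains $q$ and at least one edge, put
$$x(H')=|V(H')|-1-(1-\delta)|E(H')|.$$
The expected number of copies of $H'$ rooted at the query is $\Theta(n^{x(H')})$. Since $\delta$ is irrational, $x(H')\ne0$. Call a pattern *feasible* if $x(H')>0$ for all such subgraphs. By Markov's inequality, w.h.p. every $H_v$ is feasible.

Let $H^*$ be a feasible pattern with the lexicographically largest profile. It has an edge, since the path of length two is feasible. Fix $m$, and glue $m$ copies of $H^*$ at $q$. All subgraphs $H'$ of the glued graph still have $x(H')>0$, because $x$ is additive over the pieces.

Count the rooted copies of the glued graph inside $C_1$. Two copies are dependent only if they share an edge. Grouping such pairs by their intersection shows that the variance divided by the squared mean is $O(\sum_{H'}n^{-x(H')})=o(1)$. The copies in which some image of $v$ is adjacent to $q$ account for an $O(p)$ fraction of the mean. By Chebyshev's and Markov's inequalities, w.h.p. there is a copy in which all $m$ images of $v$ are candidates.

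These $m$ candidates lie in $C_1$. Their profiles are coordinatewise at least that of $H^*$, and hence equal to it by maximality.

*The score selects the right cluster.* For fixed $\ell\ge r$, Lemma A.1 gives $d^{-\ell}b_\ell(v)=(w_\ell(v)+o(1))/n$. Since $b_\ell(v)\le A^\ell(q,v)$, the bound (8) lets us sum the series as in Lemma A.2. With $a_\ell=\theta^\ell$, we obtain
$$S_{\rm nb}(v)=\sum_{\ell=2}^{r-1}(\theta/d)^\ell b_\ell(v)+\phi_r(v)+o(1/n).$$
Profiles are bounded integer vectors and $1/n=o(d^{-(r-1)})$. So the score sorts candidates lexicographically by profile. Among candidates with equal profiles, (2) puts those in $C_1$ first. At least $m$ candidates in $C_1$ have the best profile, so the top $m$ candidates all lie in $C_1$ w.h.p. $\square$
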